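# A local–global criterion for stabilization of 2D discrete switched systems with state delays under asynchronous switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exponential stabilization, under prescribed dwell time and lag constraints, of 2D Roesser systems that have constant state delays and switch along the lines $i+j=m$. The state feedback may be dynamic and nonlinear, but must be causal in the 2D sense. We assume that past modes are recoverable. This holds for every plant when the lags are bounded and known, and for generic plants under arbitrary lags. Freezing the two shifts at a complex point gives a 1D switched system, whose controller is allowed to know the past Markov parameters of the plant. We prove that the nominal 2D system is stabilizable if and only if the frozen system is stabilizable at every nonzero point of the closed unit bidisc. Stability then survives sufficiently small norm-bounded uncertainties, and the optimal nominal rate is the worst frozen rate. For generic plants with stabilizable subsystems, a dwell time exceeding the state dimension, delayed states included, suffices whatever the lag.

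## 1. Introduction

The Roesser model [1] describes processes that propagate in two directions, and constant state delays can be absorbed into its state. Without switching, its stabilizability by causal dynamic feedback is equivalent to a rank condition at each point of the closed unit bidisc [2, 3]. Related pointwise criteria are known for systems over commutative normed algebras and for spatially invariant systems [4, 5].

For 1D switched systems, exact stabilizability conditions are available [6–8]. Under arbitrary switching it is also known that memory in the controller brings no advantage [9]. The asynchronous case, in which the controller learns of each switch late, is usually treated by the average dwell time method [10].

Less is known when these features are combined. Benzaouia et al. [11] stabilized 2D switched systems using common and multiple Lyapunov functions. Huang and Xiang [12] added state delays, uncertainties and asynchronous switching, and mode-dependent dwell times were considered in [13]. All these conditions are only sufficient. Those of [12] require block diagonal Lyapunov matrices, and matched periods that are long compared with the mismatched ones. When they fail, one cannot tell whether the plant or the method is at fault. We know of no earlier necessary and sufficient condition for a prescribed dwell time and lag.

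This paper gives such a condition for the model of [12], over all causal state feedback controllers. It is assumed that past modes are recoverable (Assumption 1). The results are as follows.

1. The nominal 2D system is stabilizable if and only if each of its frozen 1D switched systems is stabilizable in the sense of Definition 2. The 1D controllers need not be related to one another, and the 2D controller tolerates small uncertainties (Theorem 1). A formula for the optimal rate follows (Corollary 1).
2. If the input matrices of different subsystems differ in both directions, all positive lags give the same optimal rate, and the switching signal need not be transmitted (Corollary 3).
3. For generic nominal plants, and any dwell time exceeding the dimension $\bar n$ defined in Section 2, stabilizability of the subsystems is necessary and sufficient under every lag (Theorem 2). No ratio of matched to mismatched time is required.

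Several tools are borrowed. Closed loops are described by their responses, as in system level synthesis [14] and its version for switched systems [15]. Frozen designs are joined by the Banach algebra argument of Bochner and Phillips [16] and Allan [17]. Inputs that reveal the mode are familiar in 1D [18], and our changes of scale resemble zooming [19]. The difficulty particular to this problem is that the recent modes are unknown and each site sees only its own past. The joining must preserve this information pattern, and different sites must identify the plant consistently.

Section 2 sets up the problem and recalls one lemma. Section 3 proves the criterion and derives its consequences. Section 4 solves two examples exactly, and Section 5 lists what remains open.

**Notations**: For a site $q=(i,j)\in Z_+^2$, the number $|q|=i+j$ is its level. We write $e_1=(1,0)$ and $e_2=(0,1)$. The order $p\le q$ is componentwise, $p<q$ means $p\le q$ and $p\ne q$, and $[p,q]$ is the corresponding rectangle. For $z\in\mathbb C^2$, put $z^q=z_1^iz_2^j$, with $0^0=1$. The closed unit bidisc is $\bar{\mathbb D}^2$, and $\|\cdot\|$ is the Euclidean or spectral norm. One quantity *determines* another if the second is a function of the first.

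## 2. Problem formulation and preliminaries

The model of [12] is

$$
\begin{bmatrix}x^h(i+1,j)\\x^v(i,j+1)\end{bmatrix}
=\hat A^{\sigma(m)}\begin{bmatrix}x^h(i,j)\\x^v(i,j)\end{bmatrix}
+\hat A_d^{\sigma(m)}\begin{bmatrix}x^h(i-d_h,j)\\x^v(i,j-d_v)\end{bmatrix}
+\hat B^{\sigma(m)}u(i,j).\tag{1}
$$

Here $m=i+j$, $\sigma(m)\in\underline N=\{1,\dots,N\}$, and $d_h,d_v\ge0$. The vectors $x^h,x^v,u$ are real, of dimensions $n_1,n_2,n_u\ge1$, and

$$
[\hat A^k\ \ \hat A_d^k\ \ \hat B^k]=[A^k\ \ A_d^k\ \ B^k]+H^kF^k(i,j)[E_1^k\ \ E_2^k\ \ E_3^k],\qquad \|F^k(i,j)\|\le1.\tag{2}
$$

Put $\varepsilon=\max_k\|H^k\|\,\|[E_1^k\ E_2^k\ E_3^k]\|$. The system with $\varepsilon=0$ is called *nominal*.

Stack $x^h(i,j),\dots,x^h(i-d_h,j)$ and $x^v(i,j),\dots,x^v(i,j-d_v)$ into a vector $x(i,j)$ of dimension

$$\bar n=n_1(d_h+1)+n_2(d_v+1).$$

This vector obeys a Roesser model without delays, with nominal matrices $\bar A^k,\bar B^k$. Let $\Pi_1,\Pi_2$ be the projections onto its horizontal and vertical parts, and set $A_r^k=\Pi_r\bar A^k$ and $B_r^k=\Pi_r\bar B^k$. Then

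$$
x(q)=\sum_{r=1}^2\Big(A_r^{\sigma(|q|-1)}x(q-e_r)+B_r^{\sigma(|q|-1)}u(q-e_r)\Big)+w(q).\tag{3}
$$

The process starts on a level $D\ge0$, and all signals are zero outside $\{q\in Z_+^2:|q|\ge D\}$. The boundary data are $\varphi(q)=x(q)$ on level $D$, together with $\varphi(0,j)=\Pi_1x(0,j)$ and $\varphi(i,0)=\Pi_2x(i,0)$ for $i,j>D$. Elsewhere $\varphi=0$. The case $D=0$ includes the boundary conditions of [12]. In (3) we have $w=\varphi+w_F$, where the uncertainty contributes

$$
\|w_F(q)\|\le2\varepsilon\sum_{r=1}^2\big(\|x(q-e_r)\|+\|u(q-e_r)\|\big).\tag{4}
$$

The controller receives a signal $\sigma'(m)$ with values in a finite set. The pair $\omega=(\sigma(m),\sigma'(m))_{m\ge0}$ belongs to a given nonempty set $\Omega$ with $\theta\Omega\subset\Omega$, where $\theta$ is the left shift. Its *history* at time $m$ is

$$h_m=\big(\sigma(0),\dots,\sigma(m-1);\ \sigma'(0),\dots,\sigma'(m)\big).$$

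**Remark 1** Bounds on the dwell time, the average dwell time and the lags all define such sets, when imposed on every interval. For a shift invariant set $\mathcal S$ of two-sided signals, let $\Omega(\mathcal S,\Delta)$ consist of the pairs with $\sigma\in\mathcal S$ and $\sigma'(m)=\sigma(m-\Delta)$. The case $\Delta=\infty$ means that $\sigma'$ carries no information. We write $\mathcal S_\tau$ for the set of signals with dwell time at least $\tau$.

**Definition 1** A *causal controller* chooses $u(q)$ as a function of $q$, the states on $[0,q]$, and $\sigma'(0),\dots,\sigma'(|q|)$. A rate $\lambda>0$ is *achievable* if, for each $D$, there are a causal controller and a constant $C$ such that

$$
\|x(q)\|+\|u(q)\|\le C\max_{p\le q}\lambda^{|q-p|}\|\varphi(p)\|\tag{5}
$$

for all $q$, all $\varphi$ and all $\omega\in\Omega$. The system is *stabilizable* if some $\lambda<1$ is achievable. The infimum of the achievable rates of the nominal system is denoted by $\rho$.

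For data of finite support and $\lambda<1$, (5) makes $\sum_{|q|=m}\|x(q)\|^2$ decay exponentially, which is the goal in [12].

For $a<b$ in $Z_+^2$, the *Markov parameter* $G(b,a;\omega)$ is the matrix mapping $u(a)$ to $x(b)$ in (3) when $w$ and all other inputs vanish. For $M\le\infty$, let $\mathcal I_q^M(\omega)$ be the list consisting of

$$\sigma'(0),\dots,\sigma'(|q|)\qquad\text{and}\qquad G(b,a;\omega)\quad(a<b\le q,\ |b-a|\le M).$$

These Markov parameters are not supplied to the 2D controller, which must find them by probing. The following assumption is in force throughout.

**Assumption 1** There is an integer $L\ge1$ such that, for every $q$, the list $\mathcal I_q^L$ determines $\sigma(t)$ for $0\le t<|q|-L$.

**Remark 2** Assumption 1 holds for every plant if the lag is constant, or if the lags are bounded and $\sigma'$ reports each switch together with its lag. It holds for every $\Omega$ if

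$$
B_r^k\ne B_r^l\qquad\text{for } r=1,2\text{ and all }k\ne l.\tag{6}
$$

Indeed, $G(a+e_r,a)=B_r^{\sigma(|a|)}$, so any increasing path from $0$ to $q$ then reveals $\sigma(0),\dots,\sigma(|q|-1)$. The example in [12] has a constant lag and also satisfies (6).

**Definition 2** For $z\in\mathbb C^2$, put $A^k(z)=z_1A_1^k+z_2A_2^k$ and $B^k(z)=z_1B_1^k+z_2B_2^k$. The *frozen system* at $z\ne0$ is the complex 1D switched system

$$
\xi(m+1)=A^{\sigma(m)}(z)\xi(m)+B^{\sigma(m)}(z)\mu(m).\tag{7}
$$

Let $\mathcal J_m(z)$ collect the lists $\mathcal I_q^\infty$ with $|q|=m$ and $z^q\ne0$. A rate $\lambda$ is achievable at $z$ if some law $\mu(m)=f_m(\xi(0),\dots,\xi(m),\mathcal J_m(z))$ and some constant $C$ give

$$
\|\xi(m)\|+\|\mu(m)\|\le C\lambda^m\|\xi(0)\|\tag{8}
$$

for all $m$, all $\xi(0)$ and all $\omega\in\Omega$. The infimum of these rates is $\rho(z)$, and (7) is *stabilizable* if $\rho(z)<1$.

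**Remark 3** Every ordinary asynchronous law, such as $\mu=K^{\sigma'}(z)\xi$, is allowed. Under (6), knowing $\mathcal J_m(z)$ is the same as knowing $h_m$. For a constant lag $\Delta\le1$, it adds nothing to $\sigma'$.

The next lemma is a form of the theorem of [16, 17]. Its proof is included for convenience.

**Lemma 1** Let $\mathcal R$ be a unital complex Banach algebra. Let $\mathcal W$ be the Banach algebra of series $\sum_{q\in Z_+^2}\zeta^qW^{(q)}$ with $W^{(q)}\in\mathcal R$ and $\sum\|W^{(q)}\|<\infty$. Suppose that for each $z\in\bar{\mathbb D}^2$ there is a polynomial $P^z\in\mathcal W$ with $P^z(z)$ invertible. Then $\sum_zP^zW^z=1$ for some $W^z\in\mathcal W$, only finitely many of which are nonzero.

**Proof** Otherwise all $P^z$ lie in a maximal right ideal $\mathcal M$, which is closed. The quotient $\mathcal W/\mathcal M$ is a simple Banach right module. Multiplication by the central element $\zeta_r$ is an endomorphism of it, of norm at most one. Take $z_r$ in its spectrum. A nonzero endomorphism of a simple module is bijective, so $\zeta_r-z_r$ acts as zero. Hence $P^z-P^z(z)\in\mathcal M$ for $z=(z_1,z_2)\in\bar{\mathbb D}^2$. The invertible element $P^z(z)$ then lies in $\mathcal M$, a contradiction. ∎

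## 3. Main results

### 3.1. Stabilizability analysis

We treat two settings together.

- In the 2D setting, indices range over $Z_+^2$, and $\mathcal I_q$ means $\mathcal I_q^M$ for a fixed $M$ with $L\le M\le\infty$.
- In the frozen setting, indices range over $Z_+$, $|q|=q$, and $\mathcal I_q$ means $\mathcal J_q(z)$.

Assumption 1 and the identity $G(b,a;\theta^{|p|}\omega)=G(b+p,a+p;\omega)$ give the following properties in both.

**(P1)** $\mathcal I_q$ is determined by $h_{|q|}$, and it determines $h_{|q|-L}$ when $|q|\ge L$.

**(P2)** For $p\le q$, $\mathcal I_q(\omega)$ determines $\mathcal I_p(\omega)$ and $\mathcal I_{q-p}(\theta^{|p|}\omega)$.

A *kernel* is a family $X=(X_q)$ of matrix functions on $\Omega$, with $X_q$ determined by $h_{|q|}$. Define

$$
(XY)_q(\omega)=\sum_{p\le q}X_{q-p}(\theta^{|p|}\omega)Y_p(\omega),\qquad
\|X\|_\lambda=\sum_q\lambda^{-|q|}\sup_\omega\|X_q(\omega)\|.\tag{9}
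$$

The product is associative, its unit $I$ is supported at $q=0$, and the norms are complete and submultiplicative. For fixed $\omega$, the same formula with a signal $w(p)$ in place of $Y_p(\omega)$ defines $Xw$, and

$$
\|(Xw)(q)\|\le\|X\|_\lambda\max_{p\le q}\lambda^{|q-p|}\|w(p)\|.\tag{10}
$$

System (3) reads $x=\mathbf Ax+\mathbf Bu+w$, where $\mathbf A_{e_r}=A_r^{\sigma(0)}$, $\mathbf B_{e_r}=B_r^{\sigma(0)}$, and all other coefficients vanish. The evaluation

$$X(z)_m=\sum_{|q|=m}z^qX_q$$

maps 2D kernels to 1D kernels and preserves products. For $z\in\bar{\mathbb D}^2$ it does not increase $\|\cdot\|_1$. In the frozen setting, $\mathbf A$ and $\mathbf B$ stand for $\mathbf A(z)$ and $\mathbf B(z)$.

Call an $n_u\times\bar n$ kernel $U$ *admissible* if each $U_q$ is determined by $\mathcal I_q$, and $U_q=0$ for $|q|<L$. Then $UY$ is admissible for every $\bar n\times\bar n$ kernel $Y$. Indeed, only terms with $|p|\le|q|-L$ occur in (9), so (P1) and (P2) apply.

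A *certificate* is a pair $(X,U)$ of finite norm $\|\cdot\|_1$, with $U$ admissible, whose error satisfies

$$
E=I-(I-\mathbf A)X+\mathbf BU,\qquad\|E\|_1<1.\tag{11}
$$

**Lemma 2** If a certificate exists, then a finitely supported one exists. Moreover, for some $\lambda<1$ there is a certificate with

$$
(I-\mathbf A)X-\mathbf BU=I,\qquad\|X\|_\lambda+\|U\|_\lambda<\infty.\tag{12}
$$

Both can be taken real if the system and the given certificate are real.

**Proof** Truncation at a high level preserves admissibility and the strict inequality in (11). The new error has finite support, so $\|E\|_\lambda<1$ for some $\lambda<1$. Multiplying the truncated pair on the right by $\sum_{t\ge0}E^t$ gives (12). ∎

**Lemma 3** A stabilizable frozen system has a certificate. A stabilizable nominal 2D system has a certificate with $M=\infty$.

**Proof** Run the stabilizing controller with each unit vector as the only datum, placed at the origin. Collect the trajectories as the columns of kernels $X',U'$. These have finite norm $\|\cdot\|_1$ and satisfy $(I-\mathbf A)X'-\mathbf BU'=I$, but $U'$ need not be admissible. Let $Y$ be the part of $U'$ on levels below $T$, where $T$ is so large that $\|\mathbf B(U'-Y)\|_1<1$.

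Now perform a second experiment for each column. Start from rest, apply the input $-Y$ on levels below $T+L$, and use a stabilizing controller from level $T+L$ on. In the 2D setting this is the controller for $D=T+L$. In the frozen setting it is the given law, restarted with $\theta^{T+L}\omega$. Write the resulting state and input as $X''$ and $U-Y$, where $U$ vanishes below level $T+L$. The state on level $T+L$ is bounded uniformly in $\omega$, so $X''$ and $U$ have finite norm. Also

$$(I-\mathbf A)X''=\mathbf B(U-Y).$$

We show by induction on $|q|\ge T+L$ that $\mathcal I_q$ determines $U_q$. It determines $Y$ by (P1), and $U_p$ for $p<q$ by (P2) and the induction hypothesis. It also determines all Markov parameters of the system in question up to $q$. Since the experiment started from rest, it therefore determines $X''_p$ for all $p\le q$. Thus it determines everything that the controller reads at $q$.

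Hence $U$ is admissible. The pair $(X'+X'',U)$ has error $-\mathbf B(U'-Y)$, so it is a certificate. ∎

The next lemma passes from the frozen systems to the 2D system. The monomial factor in its proof keeps each frozen design away from those sites near the axes that lack the information it needs.

**Lemma 4** If the frozen system has a certificate at every $z\in\bar{\mathbb D}^2\setminus\{0\}$, then the 2D system has a real certificate with $E=0$ for some finite $M$.

**Proof** By Lemma 2, choose a certificate $(X^z,U^z)$ at $z$ supported on $\{0,\dots,M_z\}$. Let the $r$th coordinate of the site $q_z$ be $M_z$ if $z_r\ne0$, and zero otherwise. For $z=0$, put $X^z=I$, $U^z=0$, $M_z=0$ and $q_z=0$.

Let $\mathcal R$ be the algebra of complex $\bar n\times\bar n$ 1D kernels with finite norm $\|\cdot\|_1$, and define

$$
P^z(\zeta)=(I-\mathbf A(\zeta))X^z-\frac{\zeta^{q_z}}{z^{q_z}}\,\mathbf B(\zeta)U^z.
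$$

By (11), $P^z(z)$ is invertible. Lemma 1 yields finite sums

$$\mathcal X=\sum_zX^zW^z,\qquad\mathcal U=\sum_z\frac{\zeta^{q_z}}{z^{q_z}}U^zW^z$$

such that

$$
(I-\mathbf A(\zeta))\mathcal X(\zeta)-\mathbf B(\zeta)\mathcal U(\zeta)=I.\tag{13}
$$

The coefficient of $\zeta^q$ in $\mathcal X$ is a 1D kernel. Let $X_q$ be its entry at time $|q|$, and define $U_q$ from $\mathcal U$ in the same way. These 2D kernels have finite norm $\|\cdot\|_1$. Multiplication by $\mathbf A(\zeta)$ or $\mathbf B(\zeta)$ raises both the degree in $\zeta$ and the time index by one. Taking the corresponding entries in (13) therefore gives $(I-\mathbf A)X-\mathbf BU=I$.

Let $M$ be the largest of $L$ and the finitely many $M_z$ that occur. The coefficient $U_q(\omega)$ is a finite sum of terms

$$U_m^z(\theta^{|q|-m}\omega)\,Y(\omega),\qquad q\ge q_z,\quad L\le m\le M_z,$$

where $Y$ is determined by $h_{|q|-m}$, and hence by $\mathcal I_q^M$. The first factor is determined by the lists $\mathcal I_p^\infty(\theta^{|q|-m}\omega)$ with $|p|=m$ and $z^p\ne0$. Each such $p$ satisfies $p\le q_z\le q$ and $\mathcal I_p^\infty=\mathcal I_p^M$. By (P2), these lists are determined by $\mathcal I_q^M(\omega)$.

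No terms occur when $|q|<L$, so $U$ is admissible. Since $\mathbf A$ and $\mathbf B$ are real, we may take real parts. ∎

### 3.2. Controller design

A certificate uses Markov parameters that the controller is not given. We first implement it when a bound on $w$ is known.

**Lemma 5** Suppose that the 2D system has a real certificate with $M<\infty$. Then there are $\lambda<1$, $C_0>0$ and a causal controller on $Z_+^2$ with the following property. If $\omega\in\Omega$ and $\|w(p)\|\le\lambda^{|p|}$ on $[0,q]$, then the solution of (3) satisfies

$$\|x(q)\|+\|u(q)\|\le C_0\lambda^{|q|}.$$

**Proof** Take $\lambda,X,U$ as in (12). By causality we may assume that $\|w(p)\|\le\lambda^{|p|}$ at all sites. We shall choose a probing input $v$, with $v(a)$ determined by $\mathcal I_a^M$ and $\|v(a)\|\le R\lambda^{|a|}$, and make the closed loop follow

$$
x=X(w+\mathbf Bv),\qquad u=v+U(w+\mathbf Bv).\tag{14}
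$$

By (12) this is a solution of (3), and by (10) it satisfies the required bound.

*Residuals.* For $b\ne0$ and $l\in\underline N$, put

$$y^l(b)=x(b)-\sum_{r=1}^2\big(A_r^lx(b-e_r)+B_r^lu(b-e_r)\big).$$

For the true mode $l=\sigma(|b|-1)$, this equals $w(b)$. When $w=0$, linearity gives $y^l(b)=\sum_{a<b}g^l(b,a)u(a)$, where $g^l(b,a)$ is the residual of the response to a unit input at $a$.

Call $l$ *refutable at $b$*, for the given $\omega$, if $g^l(b,a)\ne0$ for some $a<b$ with $|b-a|\le M$. For $|b-a|\le M$ these matrices take only finitely many values. Let $\gamma>0$ be a lower bound for the norms of the nonzero ones. By (10), there is also a constant $\Gamma$ such that every residual of the trajectory $(Xw,Uw)$ at $b$ has norm at most $\Gamma\lambda^{|b|}$.

*Choice of $v$.* We arrange that, along (14) with $w=0$,

$$
\|y^l(b)\|>(\Gamma+1)\lambda^{|b|}\quad\text{whenever $l$ is refutable at $b$}.\tag{15}
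$$

Order the sites by level and then by first coordinate, and define $v$ in this order. Assign each refutable triple $(\omega,b,l)$ to the last site $a$ with $g^l(b,a)\ne0$. Then $|b-a|\le M$. Since $u(p)-v(p)$ involves $v$ only on levels below $|p|$, we have

$$y^l(b)=g\,v(a)+y_0,$$

where $g=g^l(b,a)$ and $y_0$ is fixed by earlier choices. The pair $(g,y_0)$ depends on $\omega$ only through $h_{|b|}$.

Fix a value of $\mathcal I_a^M$. By (P1), it fixes $h_{|b|}$ except for at most the last $L+M$ steps. Hence the triples assigned to $a$ with this value produce at most $J$ pairs $(g,y_0)$, where $J$ depends on neither $a$ nor the value.

For each pair, the vectors $v(a)$ violating (15) lie in a slab of width $2(\Gamma+1)\lambda^{|a|}/\gamma$. By comparison of volumes, $J$ such slabs cannot cover the ball of radius $R\lambda^{|a|}$ once $R$ is large, independently of $a$. Choose $v(a)$ in this ball and outside the slabs.

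*The controller.* At $q$, select by a fixed rule a pair $\tilde\omega\in\Omega$ such that $\tilde\sigma'=\sigma'$ up to time $|q|$ and

$$
\big\|y^{\tilde\sigma(|b|-1)}(b)\big\|\le\lambda^{|b|}\qquad(0<b\le q).\tag{16}
$$

Denote these residuals by $\tilde w(b)$, and put $\tilde w(0)=x(0)$. Apply the input given at $q$ by (14), computed with $\tilde\omega$ and $\tilde w$. If no such pair exists, apply zero.

Suppose inductively that the inputs at all $p<q$ agree with (14). Then so do the states and residuals on $[0,q]$. The true pair $\omega$ passes the test (16). By (15) and the definition of $\Gamma$, a pair that passes uses no refutable mode.

Consequently, for $a<b\le q$ with $|b-a|\le M$, the matrices $G(b,a;\omega)$ satisfy the recursion that defines $G(b,a;\tilde\omega)$. It follows that $\mathcal I_q^M(\tilde\omega)=\mathcal I_q^M(\omega)$. By (P2), the values of $v$ and the coefficients of $U$ used at $q$ are correct. The signal $\tilde w+\mathbf Bv$ is used only on levels up to $|q|-L$, where it is correct by (P1). Thus $u(q)$ agrees with (14). ∎

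**Theorem 1** Under Assumption 1, the following statements are equivalent.

**(a)** The nominal system (1) is stabilizable.

**(b)** The frozen system (7) is stabilizable for every $z\in\bar{\mathbb D}^2\setminus\{0\}$.

**(c)** There is $\varepsilon_0>0$ such that system (1) is stabilizable, with the same controllers and constants, for all uncertainties (2) with $\varepsilon\le\varepsilon_0$.

**Proof** Clearly (c) implies (a).

Assume (a). Lemma 3 gives a 2D certificate. Its value at any $z\in\bar{\mathbb D}^2\setminus\{0\}$ is a frozen certificate, because $U(z)_m$ is determined by $\mathcal J_m(z)$. Lemma 2 then gives a frozen pair satisfying (12), and the law $\mu(m)=U_m\xi(0)$ proves (b).

Assume (b). Lemmas 3–5 provide $\lambda$, $C_0$ and a controller for data of known size. We restart this controller on a larger scale wherever larger data enter. Let $\kappa$ bound the norms of all $A_r^k$ and $B_r^k$, and put

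$$\Lambda=2+6\kappa C_0/\lambda,\qquad\varepsilon_0=\lambda/(12C_0).$$

Fix $D$. The sites that can carry data form $D+3$ chains, namely the $D+1$ single sites on level $D$ and the two half-axes beyond it. Number these chains. If $c$ lies in chain $t$ and $\varphi(c)\ne0$, give $c$ the weight

$$
\pi(c)=\min\big\{\Lambda^s:\ s\in\mathbb Z,\ s\equiv t\ (\mathrm{mod}\ D+3),\ \Lambda^s\ge3\lambda^{-|c|}\|\varphi(c)\|\big\}.
$$

The *leader* of $q$ is the site $c\le q$ of greatest weight, ties being resolved in favor of the lowest level. Ties occur only within a chain, so the leader is unique. Let $\pi^*(q)$ be its weight, with $\pi^*(q)=0$ if $\varphi$ vanishes on $[0,q]$. The leader can be computed from the states on $[0,q]$.

If $q$ has leader $c$, then every site of $[c,q]$ has leader $c$. Moreover,

$$
\pi^*(p)\le\pi^*(q)/\Lambda\qquad\text{for }p\in[0,q]\setminus[c,q].\tag{17}
$$

Indeed, all weights are powers of $\Lambda$. If $\pi^*(p)=\pi^*(q)$, the leader $c'$ of $p$ would lie in the chain of $c$, and the tie rule would give $c\le c'\le p$.

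If $q$ has no leader, set $u(q)=0$. If its leader is $c$, use the controller of Lemma 5 with origin $c$ and signal $\theta^{|c|}\omega$. Divide the states it reads by $\pi(c)\lambda^{|c|}$, and multiply its output by the same number.

For $\varepsilon\le\varepsilon_0$, we prove by induction on $|q|$ that

$$
\|x(q)\|+\|u(q)\|\le C_0\pi^*(q)\lambda^{|q|}.\tag{18}
$$

If $q$ has no leader, all signals vanish on $[0,q]$. Otherwise, regard the system on $[c,q]$ as an instance of (3) with origin $c$. Its disturbance at $p\in[c,q]$ has three parts.

- The datum $\varphi(p)$ has norm at most $\pi(c)\lambda^{|p|}/3$, by the definition of the weights.
- The uncertainty term has norm at most $4\varepsilon C_0\pi(c)\lambda^{|p|-1}$, by (4) and the induction hypothesis.
- The contribution of predecessors outside $[c,q]$ has norm at most $2\kappa C_0\pi(c)\lambda^{|p|-1}/\Lambda$, by (17) and the induction hypothesis.

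Their sum is at most $\pi(c)\lambda^{|c|}\lambda^{|p-c|}$, so Lemma 5 gives (18). Finally, $\pi(c)\le3\Lambda^{D+3}\lambda^{-|c|}\|\varphi(c)\|$. Hence (5) holds with $C=3C_0\Lambda^{D+3}$, which proves (c). ∎

**Remark 4** Condition (b) asks for no continuity or uniformity in $z$. Any 1D asynchronous design method may therefore be applied separately at each point, with full Lyapunov matrices. Conversely, failure at one point excludes all causal 2D controllers, including nonlinear and site-dependent ones.

**Corollary 1** Under Assumption 1,

$$\rho=\max_{z\in\bar{\mathbb D}^2\setminus\{0\}}\rho(z).\tag{19}$$

**Proof** The preceding proofs use only the form (3). Dividing all $A_r^k,B_r^k$ by $s>0$ divides all rates by $s$, and changes the Markov parameters only by known factors. So Theorem 1 shows that $\rho<s$ exactly when $\rho(z)<s$ for every $z$. This gives $\rho(z)\le\rho$. If $\rho>0$, the choice $s=\rho$ shows that equality is attained. ∎

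Probing is unnecessary when the frozen designs use only $\sigma'$.

**Corollary 2** Suppose that $\sigma'(0),\dots,\sigma'(m)$ determine $h_{m-L}$ for all $m\ge L$. Suppose also that at each $z\in\bar{\mathbb D}^2\setminus\{0\}$ there is a certificate whose coefficients $U_m$ depend only on $\sigma'(0),\dots,\sigma'(m)$. Then the nominal system is stabilized by a causal linear controller

$$
u=U\eta,\qquad\eta=E\eta+(x-\mathbf Ax-\mathbf Bu),\tag{20}
$$

with $U$ and $E$ finitely supported. In particular, such controllers suffice for every stabilizable nominal system with a constant lag $\Delta\le1$.

**Proof** The list $\sigma'(0),\dots,\sigma'(|q|)$ has properties (P1) and (P2). The proofs of Lemmas 2 and 4 apply with this list as the information in both settings. Truncating the resulting 2D pair gives a finitely supported real certificate with $E_0=0$ and $\|E\|_\lambda<1$ for some $\lambda<1$.

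In (20), $u(q)$ uses $\eta$ only on levels up to $|q|-L$, where the modes are known. The closed loop satisfies $\eta=(I-E)^{-1}\varphi$ and $x=X\eta$, so (10) gives (5). The last assertion follows from Remark 3, Theorem 1 and Lemma 3. ∎

**Corollary 3** If (6) holds, then $\rho$ is the same for all the classes $\Omega(\mathcal S,\Delta)$ with $1\le\Delta\le\infty$.

**Proof** A controller for $\Delta=\infty$ works for every lag. Conversely, $\mathcal J_m(z)$ determines $\sigma(0),\dots,\sigma(m-1)$. Take a frozen law for a finite lag $\Delta\ge1$, and start it after $\Delta$ steps of zero input. It achieves the same rate without receiving $\sigma'$. Now apply (19). ∎

For generic plants the frozen problems can be solved explicitly. Put

$$
V_k=\big\{z\in\mathbb C^2:\operatorname{rank}[\,I-A^k(z)\ \ B^k(z)\,]<\bar n\big\},\qquad
\rho_k=\sup_{z\in V_k}\frac1{\max(|z_1|,|z_2|)},
$$

with $\rho_k=0$ if $V_k$ is empty. The inequality $\rho_k<1$ is the classical stabilizability condition for subsystem $k$ [2, 3].

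**Theorem 2** Let $\Omega=\Omega(\mathcal S_\tau,\Delta)$. Suppose that no complex line through the origin meets both $V_k$ and $V_l$ with $k\ne l$.

**(i)** If $\Delta<\infty$ and $\tau\ge\Delta+\bar n$, then $\rho=\max_k\rho_k$. When this number is below one, a linear controller (20) stabilizes the nominal system.

**(ii)** If (6) holds and $\tau\ge\bar n+1$, then $\rho=\max_k\rho_k$ for every $\Delta\le\infty$.

For fixed dimensions and delays, the hypothesis on the $V_k$ and condition (6) hold for all $(A^k,A_d^k,B^k)_{k\in\underline N}$ outside a proper algebraic set.

**Proof** By the Hautus test, $s\ne0$ is an uncontrollable eigenvalue of $(A^k(z),B^k(z))$ exactly when $z/s\in V_k$. Constant signals belong to $\mathcal S_\tau$, so (19) gives $\rho\ge\max_k\rho_k$. By scaling, (i) follows if we verify the hypotheses of Corollary 2 when $\max_k\rho_k<1$.

Fix $z\in\bar{\mathbb D}^2\setminus\{0\}$. Every pair $(A^k(z),B^k(z))$ is stabilizable, and at most one has a nonzero uncontrollable eigenvalue. Choose $K^k$ so that all matrices $A^k(z)+B^k(z)K^k$ have spectral radius below some $\lambda<1$, and all but at most one are nilpotent.

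Take $L=\Delta+1$ and $\mu(m)=0$ for $m<L$. For $m\ge L$, let $\mu(m)=K^{\sigma'(m)}\hat\xi(m)$. Here $\hat\xi(m)$ is computed from $\xi(0)$ and the past inputs by running (7) with the modes $\sigma(\min\{t,m-\Delta\})$, $0\le t<m$. These modes are known from $\sigma'$.

Call a step $m\ge L$ *matched* if $\sigma$ has a constant value $k$ on $[m-\Delta,m]$. At such a step $\hat\xi(m)=\xi(m)$, and

$$\xi(m+1)=\big(A^k(z)+B^k(z)K^k\big)\xi(m).$$

After $\bar n$ consecutive matched steps in a nilpotent mode, the state is zero. This instant is known from $\sigma'$, and we set $\mu=0$ afterwards. Each dwell interval beginning at or after time $L$ contains $\bar n$ consecutive matched steps. Since consecutive modes differ, the state vanishes by the third switch at or after time $L$, if that switch occurs.

Until the state vanishes, there are thus boundedly many unmatched steps and boundedly many runs of matched steps in a single mode. Consider the vector $(\xi(m-\Delta),\mu(m-\Delta),\dots,\mu(m-1))$, whose norm bounds those of $\xi(m)$ and $\mu(m)$ up to a constant. It grows by at most a fixed factor in any step, and by at most $C\lambda^t$ over a run of $t$ matched steps. Hence (8) holds. The responses are linear in $\xi(0)$ and form a certificate of the kind required in Corollary 2. This proves (i).

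Statement (ii) follows from (i) with $\Delta\le1$ and from Corollary 3.

For the last assertion, let $Z=\operatorname{diag}\{z_1I_{n_1},z_2I_{n_2}\}$ and $Z_d=\operatorname{diag}\{z_1^{d_h}I_{n_1},z_2^{d_v}I_{n_2}\}$. Eliminating the delayed components shows that $z\in V_k$ exactly when

$$\operatorname{rank}\big[\,I-Z(A^k+A_d^kZ_d)\ \ \ ZB^k\,\big]<n_1+n_2.$$

Fix $z\ne0$ and let the coefficients be complex. Rows with $z_r=0$ are rows of $[I\ \ 0]$, and the remaining rows take arbitrary values. So the condition has codimension $n_u+1\ge2$ in the coefficients of subsystem $k$.

Pairs of nonzero points on a common line through the origin form a variety of dimension three. Each pair imposes a condition of codimension at least four on two different subsystems. The exceptional coefficients therefore lie in a proper algebraic set. The same is clear for (6). ∎

**Remark 5** The controller for $\Delta=\infty$ in (ii) never reads $\sigma'$, so it also works when the lags are variable and unknown. In general, however, the controller of Theorem 1 is discontinuous and has unbounded memory. We give no estimate of $C$ or $\varepsilon_0$ in terms of the plant matrices.

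The results lead to the following design procedure.

**Step 1** Test the frozen systems at $z=(1,s)$ and $z=(s,1)$ for $|s|\le1$. These points suffice, since $\rho(tz)=|t|\rho(z)$ for complex $t\ne0$. If one test fails, the system is not stabilizable.

**Step 2** For $M=L,L+1,\dots$, minimize $\|E\|_1$ over real pairs $(X,U)$ supported on $|q|\le M$, with $U$ admissible. There are finitely many histories, so this is a semidefinite program. If every frozen system is stabilizable, Lemmas 2–4 show that its value falls below one for some $M$.

**Step 3** If $\sigma'$ determines the past modes as in Corollary 2 and $U$ depends only on $\sigma'$, use (20). Otherwise add the probing input of Lemma 5 and the leader rule of Theorem 1.

## 4. Numerical examples

Both examples have $n_1=n_2=n_u=1$, with no delays or uncertainties, so $\bar n=2$.

**Example 1** Let

$$
A^1=\begin{bmatrix}-10&10\\10&0.9\end{bmatrix},\quad B^1=\begin{bmatrix}1\\0\end{bmatrix},\qquad
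A^2=\begin{bmatrix}0.9&10\\10&-10\end{bmatrix},\quad B^2=\begin{bmatrix}0\\1\end{bmatrix}.
$$

Here $V_1=\{(0,10/9)\}$, $V_2=\{(10/9,0)\}$, and (6) holds. Theorem 2 gives $\rho=0.9$ for every $\tau\ge3$ and every lag.

Now let $\tau=2$, $\Delta\ge1$ and $z=(1,1)$. Suppose that mode 1 has been active for at least two steps, and normalize so that $\max(|\xi_1|,|\xi_2|)=1$. The input $\mu$ is chosen before the current mode is known. If mode 1 continues, the next state has components

$$f_1=-10\xi_1+10\xi_2+\mu,\qquad f_2=10\xi_1+0.9\xi_2.$$

If mode 2 acts for two steps instead, the first component becomes

$$f_3=100.81\xi_1-91\xi_2+10\mu,$$

whatever the second input. When $|\xi_1|\ge1/2$, we have $|f_2|>4$. Otherwise $|\xi_2|=1$ and

$$|f_3-10f_1|=|200.81\xi_1-191\xi_2|>90,$$

so $\max(|f_1|,|f_3|)>8$. The two modes are symmetric under exchange of the coordinates. Hence some admissible signal repeatedly multiplies the maximum norm of the state by at least four within two steps, and $\rho\ge2$. The minimum dwell time is therefore exactly 3 for every positive lag.

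For comparison, [12, Corollary 1] requires $A^1+B^1K^1$ and $A^2+B^2K^1$ to have diagonally scaled norms below $\sqrt\alpha<1$ and $\sqrt\beta$, respectively. Write $K^1=[k_1\ \ k_2]$. The first requirement forces $\alpha>0.81$ and $|10(10+k_2)|<1$. The second then forces $\sqrt\beta>|k_2-10|>19.9$. That condition therefore needs matched time exceeding $\ln\beta/\ln(1/\alpha)>28$ times the mismatched time. By Theorem 2(i), a linear controller needs only two matched steps per switch, for any constant lag.

**Example 2** Consider arbitrary switching, with a constant lag $1\le\Delta<\infty$, between

$$
A^{\pm}=\begin{bmatrix}\pm\gamma_1&\pm\gamma_1\\\gamma_2&\gamma_2\end{bmatrix},\qquad B^\pm=\begin{bmatrix}1\\0\end{bmatrix},\qquad\gamma_1,\gamma_2>0.
$$

In the frozen system, $y=\xi_1+\xi_2$ satisfies

$$y(m+1)=(\pm\gamma_1z_1+\gamma_2z_2)y(m)+z_1\mu(m).$$

For $z_1\ne0$, the law $\mu=-\gamma_2z_2y/z_1$ achieves the rate $\gamma_1|z_1|$. No law does better, because the two possible values of $y(m+1)$ differ by $2\gamma_1z_1y(m)$. For $z_1=0$ the rate is $\gamma_2|z_2|$. Corollary 1 gives

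$$\rho=\max\{\gamma_1,\gamma_2\}.$$

The frozen gain is unbounded near $z_1=0$ and is not a causal 2D law, yet causal controllers achieve every rate above $\rho$. A test on the unit torus alone would miss the condition $\gamma_2<1$. A test of the individual subsystems would miss $\gamma_1<1$.

## 5. Conclusion

When past modes are recoverable, stabilizability of the nominal 2D switched Roesser system under asynchronous switching reduces exactly to a family of independent 1D problems. The reduction determines the optimal rate and provides robustness to small uncertainties. For generic plants, it replaces the usual conditions on mismatched periods by a dwell time that depends only on the dimensions and delays.

Three questions are left open. The first is whether Assumption 1 can be removed for nongeneric plants with unknown lags. The second is whether linear controllers always suffice for constant lags greater than one. The third is whether a pointwise criterion exists for uncertainties of a prescribed size.
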